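# The Optimal Mesh for Following a Quasioptimal Trajectory with One Subgradient per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $F(y,z)$, convex in $y\in Y\subset E_n$ and $L$-Lipschitz in $z$, is minimized along a prescribed chain of values of $z$ with mesh $\gamma$. After a start-up at the first node, one subgradient in $y$, of norm at most $K$, may be requested at each node. Let $\kappa=K\operatorname{diam}Y/\varepsilon\ge1$ and $Q^*=n\ln(1+\min\{\kappa,n\}^2/n)$. We give an algorithm that reports an $\varepsilon$-minimizer of $F(\cdot,z)$ at every node if $L\gamma\le c\varepsilon/Q^*$. With one additional function value per node it finds a global $\varepsilon$-minimizer. For $n\ge3$ and $\kappa$ above an absolute constant, the condition is sharp up to an absolute factor for deterministic algorithms, already for a ball and a uniform chain of $Cn^2$ nodes. It is also sharp for randomized algorithms that must succeed at all nodes of a sufficiently long chain. Only oracle calls are counted.

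**Key words.** Parametric convex programming, global optimization, trajectory algorithms, cutting planes, lower complexity bounds.

## 1. Introduction

The subject of this paper is the problem

$$F(y,z)\to\min_{(y,z)\in Y\times Z},\tag{1}$$

where $Y\subset E_n$ is a convex compact set of diameter $D$, $Z\subset E_d$ is compact and connected, and $E_n$ denotes $n$-dimensional Euclidean space. Write

$$\varphi(z)=\min_{y\in Y}F(y,z),\qquad Y^\varepsilon(z)=\{y\in Y\mid F(y,z)\le\varphi(z)+\varepsilon\}.$$

ASSUMPTION 1.1. *The function $F$ is continuous, convex in $y$, and $L$-Lipschitz in $z$. An oracle call at $(p,z)\in Y\times Z$ returns $F(p,z)$ and a $\delta$-subgradient $\xi$ with $\|\xi\|\le K$:*

$$F(y,z)\ge F(p,z)+\langle\xi,y-p\rangle-\delta\qquad\forall y\in Y.$$

DEFINITION 1.2 (see [1]). A sequence of nodes $z^1,\dots,z^N\in Z$ is a *$\gamma$-chain* if $\|z^{i+1}-z^i\|<2\gamma$ for all $i$ and every point of $Z$ is at distance less than $\gamma$ from a node. Points $y^1,\dots,y^N\in Y$ form an *$(\alpha,\beta,\gamma)$-quasioptimal trajectory* over it if $\operatorname{dist}(y^i,Y^\beta(z^i))^2\le\alpha$ for all $i$.

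DEFINITION 1.3. A *one-pass algorithm* is given $Y$, $Z$, the constants and the nodes. It makes finitely many *start-up calls* with $z=z^1$. It then visits $z^2,\dots,z^N$ in order and makes at most one call at each node, with any $p\in Y$. Before leaving $z^i$, $i\ge1$, it reports a point $y^i\in Y$, which need not be the queried point.

The letters $c,C$ denote positive absolute constants, which may change from line to line. Put

$$\kappa=\frac{KD}{\varepsilon},\qquad Q(n,\kappa)=n\ln\Big(1+\frac{\kappa^2}{n}\Big),\qquad Q^*=Q(n,\min\{\kappa,n\}).$$

Sturua and Zavriev [1, Theorems 2.4 and 3.2] proved that one projected subgradient step per node, begun at a good point, produces a quasioptimal trajectory and hence solves (1). Their conditions imply

$$L\gamma\le\frac{\alpha\beta^3}{8K^2D^4},\tag{2}$$

and global accuracy $\varepsilon$ then requires $\gamma=O(\varepsilon^5)$.

A larger mesh is obtained by restarting a static method on consecutive blocks of nodes, a device used for dynamic regret in [2]. The subgradient method then permits $L\gamma\asymp\varepsilon/\kappa^2$. The complexity of a single convex problem has order $Q(n,\kappa)$ [3–5], so the limit of restarting is $L\gamma\asymp\varepsilon/Q(n,\kappa)$. For smooth objectives, upper and lower tracking bounds are given in [6]. The recent work [7] obtains the dimension-free error $O((L\gamma)^{2/3})$ for smooth or composite objectives without strong convexity.

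We show that the largest admissible mesh is given, up to absolute factors, by

$$L\gamma\asymp\varepsilon/Q^*.\tag{3}$$

Sufficiency holds for $\kappa\ge1$ and $\alpha=0$, after a start-up. Necessity holds for $n\ge3$, $\kappa\ge C$ and long enough chains, even if $\alpha=D^2/100$. Thus for $\kappa\le n$ no use of past information improves the order obtained by restarting. For $\kappa\ge n$ we have $Q^*=n\ln(n+1)$, so the error is linear in the mesh and independent of $K$ and $D$. We know of no earlier proof of either statement.

Several ingredients are borrowed. The algorithm uses the center of gravity method of Levin and Newman (see [3, 8]), accuracy certificates [9], and Lipschitz corrections of lower bounds in the manner of [10]. It also uses a simplex construction from volume approximation [11] and Gaussian estimates for intersections of slabs [12, 13]. The lower bound starts from nested-interval functions of the type used in [3, 4]. It conceals them behind a nearly Euclidean norm, an idea related to [14] and to the wall function of [15], using the random Hadamard transform of [16].

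Section 2 treats the parametric problem, and Section 3 treats problem (1). Section 4 describes the worst-case examples. The longer proofs are collected in Section 6.

## 2. The Cutting Plane Algorithm for the Parametric Optimization

Set $\rho=\varepsilon/3$ and $\lambda=KD/\rho=3\kappa$. The algorithm works in stages. Stage $j$ deals with a continuous convex function $f_j$ on $Y$, and we shall arrange that

$$\begin{gathered}|f_{j+1}-f_j|\le\rho\ \text{ on }Y,\\ \text{each call in stage $j$ returns a $\rho$-subgradient of $f_j$ of norm at most $K$.}\end{gathered}\tag{4}$$

Let $B$ be a ball of radius $2D$ centered at a point of $Y$. To compute the *cut at* $x\in B$, request a subgradient $\xi$ at the projection $p=\operatorname{pr}_Yx$ and put

$$\ell(y)=\langle\xi+2K\nu,\,y-x\rangle,\qquad x_\ell=x.$$

Here $\nu=(x-p)/\|x-p\|$, or $\nu=0$ if $x\in Y$.

The algorithm keeps a list of cuts, which defines

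$$M(y)=\max_\ell\ell(y),\qquad P=\{y\in B\mid M(y)\le0\}.$$

Initially the list is empty, $M=-\infty$ and $P=B$. We call the list *open* if $\min_BM\le-\rho$. The *core* of $P$ is the set $\frac n{n+1}c_P+\frac1{n+1}P$, where $c_P$ is the centroid of $P$.

Stage $j$ consists of three steps.

**Step 1 (probing; omitted for $j=1$).** Let $u_0=\bar y_{j-1}$ be the output of the preceding stage. For $r=1,\dots,n$, choose a unit vector $v_r$ orthogonal to all $u_i-u_0$ with $i<r$, and do the following.

- Compute the cut $\ell$ at a point $x$ that maximizes $|\langle v_r,x-u_0\rangle|$ over the current core.
- If $\ell(u_0)\le-\rho$, add $\ell$ to the list and repeat with the same $v_r$.
- Otherwise discard $\ell$, put $u_r=x$, and pass to the next $r$.

**Step 2 (cutting).** While the list is open, add to it the cut at $c_P$.

**Step 3 (output and lowering).** Now $\min_BM>-\rho$. By the minimax theorem there are weights $\pi_\ell\ge0$ with sum $1$ such that $\sum\pi_\ell\ell>-\rho$ on $B$. Output

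$$\bar y_j=\sum_\ell\pi_\ell\operatorname{pr}_Yx_\ell,$$

and subtract $4\rho$ from every cut in the list.

The purpose of Step 1 is to bound the length of the *next* stage.

To follow a chain, divide $z^2,z^3,\dots$ into blocks of $b$ consecutive nodes and run one stage in each block, one call per node. At $z^1$ and throughout the first block, report the last start-up output. Throughout every later block, report the output obtained in the preceding block. There are three regimes.

(a) If $\lambda>n$, the start-up consists of two stages, and the list is carried from stage to stage.

(b) If $\sqrt n\le\lambda\le n$, the start-up consists of one stage. The list is emptied before each block, and every stage is run as stage $1$.

(c) If $\lambda<\sqrt n$, the start-up again consists of one stage. Every stage is replaced by $b=\lceil\lambda^2\rceil$ projected subgradient steps with step size $\rho/K^2$, and its output is the mean of the queried points.

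In (a) and (b), $b$ is the bound on the number of calls given by Lemma 6.3(iii) and (ii), respectively, rounded up.

THEOREM 2.1. *Suppose that Assumption 1.1 holds, $\kappa\ge1$ and $\delta\le\varepsilon/6$. The algorithm uses no function values, makes at most $CQ(n,\kappa)$ start-up calls, and has block length $b\le CQ^*$. If*

$$L\|z^i-z^{i'}\|\le\varepsilon/12\quad\text{whenever }|i-i'|\le b,\tag{5}$$

*then $y^i\in Y^\varepsilon(z^i)$ for all $i$. In particular, it produces a $(0,\varepsilon,\gamma)$-quasioptimal trajectory over every $\gamma$-chain with*

$$L\gamma\le c\,\varepsilon/Q^*.$$

THEOREM 2.2. *There is an absolute constant $C_0$ with the following property. Let $Y$ be a ball of diameter $D$, let $Z=[0,(N-1)\gamma]$ and $z^i=(i-1)\gamma$, and suppose that*

$$n\ge3,\qquad\kappa\ge C_0,\qquad L\gamma\ge C_0\,\varepsilon/Q^*,\qquad N\ge C_0n^2.\tag{6}$$

(i) *For every deterministic one-pass algorithm there are a function and an oracle, satisfying Assumption 1.1 with $\delta=0$, for which*

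$$\operatorname{dist}(y^N,Y^\varepsilon(z^N))>D/10.$$

(ii) *Suppose also that $N\ge N_1(n)$, a number depending only on $n$. For every randomized one-pass algorithm there are such a function and oracle for which, with probability greater than $1/2$,*

$$\max_i\operatorname{dist}(y^i,Y^\varepsilon(z^i))>D/10.$$

*Both assertions hold for any finite number of start-up calls, and even if two calls per node are allowed.*

REMARK 2.3. With $\beta=\varepsilon$, condition (2) reads $L\gamma\le\varepsilon\kappa^{-2}\alpha/(8D^2)$. Theorem 2.1 removes the factor $\alpha/D^2$ and replaces $\kappa^2$ by $Q^*\le\min\{\kappa^2,\,n\ln(n+1)\}$.

The start-up takes the place of the good initial point assumed in [1]. In regimes (b) and (c), any given point of $Y^{2\varepsilon/3}(z^1)$ can be used instead. In general a good initial point is not enough; see Remark 4.5.

## 3. The Global Optimization Algorithm

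Run the algorithm of Section 2 with $\varepsilon/2$ in place of $\varepsilon$. As in [1], evaluate $F(y^i,z^i)$ at each node and return the pair with the least value. Let $N_Z(r)$ be the largest number of points of $Z$ with mutual distances at least $r$.

THEOREM 3.1. *Suppose that Assumption 1.1 holds, $\kappa\ge1$ and $\delta\le\varepsilon/12$. The returned pair is an $\varepsilon$-optimal solution of* (1) *in each of the following cases:*

(i) *the nodes form any $\gamma$-chain with $L\gamma\le c\varepsilon/Q^*$;*

(ii) *the nodes form a suitable chain, independent of $F$, with $N\le CQ^*N_Z(\varepsilon/(48L))$.*

*Proof.* Halving $\varepsilon$ multiplies $Q^*$ by at most $4$. The function $\varphi$ is $L$-Lipschitz. By Theorem 2.1 it therefore suffices that (5) holds with $\varepsilon/2$ and that each point of $Z$ is within $\varepsilon/(2L)$ of a node. In case (i) both hold if $c$ is small enough.

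For (ii), put $r=\varepsilon/(48L)$ and take a maximal $r$-separated subset of $Z$. The open balls of radius $r$ about its points cover the connected set $Z$. Hence the graph joining points at distance less than $2r$ is connected. A walk around a spanning tree visits all points and has fewer than $2N_Z(r)$ terms. Repeat each term $b$ times. Nodes whose indices differ by at most $b$ are then equal or adjacent in the graph, which gives (5) with $\varepsilon/2$. □

For fixed $L$ and a fixed $Z\subset E_d$ with nonempty interior, (ii) uses $O(n\ln(n+1)\,\varepsilon^{-d})$ nodes. The conditions of [1] require at least a constant multiple of $\varepsilon^{-5d}$.

THEOREM 3.2. *Let $Y$, $Z$ and the chain be as in Theorem 2.2, and let* (6) *hold. No deterministic one-pass algorithm finds an $\varepsilon$-optimal solution of* (1) *for all functions and oracles satisfying Assumption 1.1 with $\delta=0$. This remains true if it may make two calls per node and return any point of $Y\times Z$.*

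## 4. Worst-Case Examples

Every function in this section is a maximum of an ordered finite list of *pieces*, affine in the convex variable. Its oracle returns the value and the gradient of the first active piece.

EXAMPLE 4.1. Let $k,J\ge1$ and $m=k+2$. Let $s$ consist of signs $s_0$ and $s_{ij}$, where $i\le k$ and $j\le J$. Set

$$c_{i1}=0,\qquad c_{i,j+1}=c_{ij}-s_{ij}4^{-j},\qquad\sigma_j=\tfrac23\,8^{-j},\qquad\sigma=\sigma_J.$$

For $v=(x,t,\theta)\in E_k\times E_1\times E_1$ with $\|v\|\le\sqrt m$, let $g_s(v)$ be the maximum of the following pieces, in this order:

- the *walls* $\pm x_i-t$;
- the forms $\ell_{ij}(v)=2^{-j}s_{ij}(x_i-c_{ij}t)+(\sigma_j-\sigma)t$, ordered lexicographically in $(i,j)$;
- the *floor* $-\dfrac\sigma2+\dfrac{\sigma s_0\theta}{4\sqrt m}$.

The floor is negative on the ball. Since $|c_{ij}|\le1/3$, every gradient has $1$-norm at most $2$, and

$$g_s(v)\le\|x\|_\infty+|t|.\tag{7}$$

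Put $x_i^*=c_{i,J+1}$ and $v^*=(x^*,1,-s_0\sqrt m/2)$. Then $\|v^*\|^2\le k/9+1+m/4\le m$. We have $s_{ij}(x_i^*-c_{ij})\le-\frac23 4^{-j}$, so $\ell_{ij}(v^*)\le-\sigma$. The walls are also at most $-\sigma$ at $v^*$. The formula for the floor now gives

$$g_s(v^*)=-\tfrac58\sigma,\qquad\qquad g_s(v)\le-\tfrac9{16}\sigma\ \Longrightarrow\ s_0\theta\le-\sqrt m/4.\tag{8}$$

Thus an approximate minimizer reveals $s_0$. The next lemma shows that $s_0$ is hard to find.

LEMMA 4.2. *Let $s$ be uniformly distributed. A deterministic procedure making at most $T$ calls to $g_s$ guesses $s_0$ with probability at most $1/2+T/(kJ)$.*

Below we assume that

$$m\le n,\qquad96\sqrt m\,8^J\le\kappa.\tag{9}$$

Rescaling $y$ and $F$ preserves $\kappa$ and $L\gamma/\varepsilon$. We may therefore take $Y$ to be the ball of radius $\sqrt m$ about the origin of $E_n$, and $\varepsilon=\sigma/16$. Then (9) gives $K\ge2$. Let $y'$ denote the first $m$ coordinates of $y$, and put $\tau=Lz$. The next two examples satisfy Assumption 1.1 with $\delta=0$.

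EXAMPLE 4.3. For $y'=(x,t,\theta)$ put

$$F(y,z)=\max\{\|x\|_\infty+|t|-\tau,\ g_s(y')\},$$

with the pieces of the first term listed first. By (7), the function and the oracle at $\tau=0$ do not depend on $s$. For $\tau\ge2$ the value at $y'=v^*$ is $-\frac58\sigma$.

This example will suffice when $Q^*$ is of order $\min\{n,\kappa^2\}$. To obtain the logarithm, we introduce $g_s$ slowly behind a mask and then lower the mask by only $O(\varepsilon)$.

EXAMPLE 4.4. Let $m$ be a power of two, and let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Put $R=H\Sigma$, where $\Sigma$ is a diagonal matrix of signs.

Fix an ordered finite subset $\mathcal E$ of the unit ball of $E_m$ that contains $0$ and satisfies $\max_{e\in\mathcal E}\langle e,w\rangle\ge\|w\|/2$ for all $w$. A $1/2$-net of the sphere together with $0$ will do. Set

$$\mu=m^{-2/5},\qquad A=2\sqrt m,\qquad f_0(y)=\mu\max_{e\in\mathcal E}\langle e,y'\rangle.$$

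For a subset $\mathcal E_0\subset\mathcal E$ containing $0$, let $F(y,z)$ be the maximum of

$$\begin{aligned}&\mu\langle e,y'\rangle-(\tau-A)_+&&(e\in\mathcal E_0),\\&\mu\langle e,y'\rangle-\tau&&(e\in\mathcal E\setminus\mathcal E_0),\\&g_s(Ry')-(A-\tau)_+.\end{aligned}\tag{10}$$

The pieces indexed by $e$ come first, in the order of $\mathcal E$. By (7), $g_s\le A$. Hence at $\tau=0$ the function and the oracle are those of $f_0$. Moreover,

$$F\ge0\ \text{ for }\tau\le A,\qquad F(y,z)\ge g_s(Ry')\ \text{ for }\tau\ge A.\tag{11}$$

REMARK 4.5. Let $n\ge3$ and $\kappa^2\ge Cn$. Take $m=n$ and the largest $J$ allowed by (9), so that $kJ\ge cQ(n,\kappa)$. For $F=\max\{-\tau,g_s\}$ the origin is an exact minimizer at $z=0$.

By (8), an $\varepsilon$-minimizer at the first node with $\tau\ge\sigma=16\varepsilon$ reveals $s_0$. By Lemma 4.2, a deterministic algorithm that always succeeds needs at least $kJ/2$ calls up to that node in the worst case. So even with an exact initial minimizer, at least $cQ(n,\kappa)-16\varepsilon/(L\gamma)-1$ start-up calls are necessary.

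## 5. Conclusion

For $n\ge3$ and $\kappa\ge C$, relation (3) gives the order of the largest mesh for which one call per node guarantees a quasioptimal trajectory over every chain. The number $\varepsilon/(L\gamma)$ of nodes needed per $\varepsilon$ of drift is as follows.

| Range | Order of $\varepsilon/(L\gamma)$ |
|---|---|
| $\kappa\le\sqrt n$ | $\kappa^2$ |
| $\sqrt n\le\kappa\le n$ | $n\ln(1+\kappa^2/n)$ |
| $\kappa\ge n$ | $n\ln n$ |

The results have three limits.

- Regimes (a) and (b) use centroids, and no bound on arithmetic work is claimed.
- Theorem 3.2 shows that the mesh condition in Theorem 3.1(i) is sharp. It does not show that the number of nodes in Theorem 3.1(ii) is minimal among all chains.
- The number $N_1(n)$ in Theorem 2.2(ii) is very large. We do not know whether randomization can remove the logarithm on short chains, or when success is required only at one given node.

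## 6. Appendix

This section contains the proofs of Theorem 2.1, Lemma 4.2, and Theorems 2.2 and 3.2. Volume is denoted by $|\cdot|$. We use three classical inequalities.

- *Grünbaum* [8]. A closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.
- *Šidák* [12]. A centered Gaussian vector satisfies $\Pr(|X_i|\le a_i\ \forall i)\ge\prod_i\Pr(|X_i|\le a_i)$.
- *Hoeffding* [17]. Independent centered variables with $|X_i|\le a_i$ satisfy $\Pr(\sum X_i>h)\le\exp(-h^2/(2\sum a_i^2))$ for $h>0$.

In Lemmas 6.1–6.3 we assume (4). Set

$$G_j(x)=f_j(\operatorname{pr}_Yx)-\min_Yf_j+K\operatorname{dist}(x,Y).$$

Then $G_j\ge0$ and $|G_{j+1}-G_j|\le2\rho$.

LEMMA 6.1. *Every cut computed or held in the list during Steps 1 and 2 of stage $j$ satisfies*

$$\ell(y)\le G_j(y)-G_j(x_\ell)+\rho\qquad\forall y\in Y.\tag{12}$$

*The output satisfies $G_j(\bar y_j)\le2\rho$. After the lowering, $M(\bar y_j)\le-\rho$.*

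*Proof.* For a new cut at $x$, with $p=\operatorname{pr}_Yx$, we have $\langle\nu,y-p\rangle\le0$ on $Y$. Therefore

$$\ell(y)\le\langle\xi,y-p\rangle+K\|x-p\|-2K\|x-p\|\le f_j(y)-f_j(p)+\rho-K\|x-p\|,$$

which is (12). Passing to the next stage decreases the left side of (12) by $4\rho$ and the right side by at most $4\rho$. So (12) also holds for old cuts.

At a minimizer $y^*$ of $f_j$, Step 3 and (12) give

$$-\rho<\sum\pi_\ell\ell(y^*)\le\rho-\sum\pi_\ell G_j(x_\ell).$$

By convexity of $f_j$, $G_j(\bar y_j)\le\sum\pi_\ell G_j(x_\ell)\le2\rho$. By (12) again, $M(\bar y_j)\le3\rho$ before the lowering. □

LEMMA 6.2. *Suppose that the list is open.*

(i) *If $a\ge0$ and $M\le a\rho$ on a measurable set $S\subset B$, then $|P|\ge(a+1)^{-n}|S|$. In particular, $|P|\ge(1+12\lambda)^{-n}|B|$.*

(ii) *If a cut at a point of the core is added and the list stays open, then $|P|$ is multiplied by at most $e^{-1/7}$.*

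*Proof.* (i) Take $w\in B$ with $M(w)\le-\rho$. By convexity, $P$ contains $\frac a{a+1}w+\frac1{a+1}S$. Cuts have gradients of norm at most $3K$, so $M\le12KD=12\lambda\rho$ on $B$.

(ii) A point $x=\frac n{n+1}c_P+\frac1{n+1}q$ with $q\in P$ is the centroid of the body $\frac n{n+1}P+\frac1{n+1}q$. This body lies in $P$ and has volume at least $|P|/e$. The cut vanishes at $x$, and it is nonconstant because the list stays open. By Grünbaum's inequality it removes volume at least $e^{-2}|P|$. Finally, $1-e^{-2}<e^{-1/7}$. □

LEMMA 6.3. *Stage $j$ ends after at most $t_j+n+1$ calls, where*

(i) $t_j\le7n\ln(1+12\lambda)$ *for all $j$;*

(ii) $t_1\le14n\ln(33\lambda/\sqrt n)+n$ *if $\lambda\ge\sqrt n$;*

(iii) $t_j\le7n\ln(260n(n+1))$ *for $j\ge3$.*

*Proof.* By Lemma 6.1 the list is open at the beginning of each stage, and $M(u_0)\le-\rho$ throughout Step 1. Let $t_j$ count the cuts added in stage $j$ that leave the list open. The other calls give at most $n$ discarded cuts and the one cut that ends Step 2. Since $c_P$ belongs to the core, Lemma 6.2 gives termination and (i).

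Let $M_j$ and $P_j$ denote $M$ and $P$ just before the last call of stage $j$. The list is open at that moment.

(ii) Let $a_1,\dots,a_{t_1}$ be the gradients of the cuts in $M_1$, and let $y^*$ minimize $f_1$. Put

$$S=y^*+\{h\mid\|h\|_\infty\le\rho/K,\ |\langle a_i,h\rangle|\le3\rho\ \ \forall i\}.$$

Since $\sqrt n\rho/K\le D$, we have $S\subset B$. By (12), $M_1\le4\rho$ on $S$.

Consider the centered Gaussian measure with covariance $\varsigma^2I$, where $\varsigma=\rho/(2K)$. Each of the $t_1+n$ slabs defining $S-y^*$ has half-width at least two standard deviations, hence measure at least $0.95>e^{-1/14}$. Šidák's inequality and the upper bound on the Gaussian density give

$$|S|\ge(2\pi\varsigma^2)^{n/2}e^{-(t_1+n)/14}.$$

Also $|B|\le(2\pi e/n)^{n/2}(2D)^n$. By Lemma 6.2, $5^{-n}|S|\le|P_1|\le e^{-t_1/7}|B|$. Thus

$$\frac{t_1}7\le n\ln\frac{20\sqrt e\,\lambda}{\sqrt n}+\frac{t_1+n}{14},$$

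and (ii) follows.

(iii) Fix $j\ge2$; we bound $t_{j+1}$. Let $\Delta\subset B$ be the convex hull of the points $u_0,\dots,u_n$ of stage $j$.

We first compare $P_j$ with $\Delta$. Let $\omega_r>0$ be the width of $P$ in the direction $v_r$ at the moment when $u_r$ is chosen. The core then has width $\omega_r/(n+1)$, so

$$|\langle v_r,u_r-u_0\rangle|\ge\frac{\omega_r}{2n+2}.$$

The matrix $(\langle v_r,u_i-u_0\rangle)_{r,i}$ is triangular with nonzero diagonal. Hence the matrix $V$ with rows $v_r$ is invertible, and

$$|V\Delta|\ge\frac{\prod_r\omega_r}{n!\,(2n+2)^n}.$$

The body $P$ only shrinks during Steps 1 and 2, so $|VP_j|\le\prod_r\omega_r$. Consequently,

$$|P_j|\le n!\,(2n+2)^n|\Delta|.\tag{13}$$

Next we show that the following stage cannot shrink $P$ much below $|\Delta|$. By Lemma 6.1, $G_j(u_0)\le4\rho$. The cut discarded at $u_r$ satisfies $\ell(u_0)>-\rho$, so (12) gives $G_j(u_r)\le6\rho$. Thus $G_{j+1}\le8\rho$ at all vertices of $\Delta$. For every cut $\ell$ in $M_{j+1}$ and every vertex $u$,

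$$\ell(u)\le\ell(\operatorname{pr}_Yu)+3K\operatorname{dist}(u,Y)\le3G_{j+1}(u)+\rho\le25\rho.$$

Hence $M_{j+1}\le25\rho$ on $\Delta$, and Lemma 6.2(i) gives $|P_{j+1}|\ge26^{-n}|\Delta|$.

Finally, at the beginning of stage $j+1$ the body $P$ lies in $\{y\in B\mid M_j(y)\le4\rho\}$. This set has volume at most $5^n|P_j|$ by Lemma 6.2(i). Therefore

$$26^{-n}|\Delta|\le|P_{j+1}|\le e^{-t_{j+1}/7}\,5^n|P_j|.$$

Together with (13) and $n!\le n^n$, this proves (iii). □

*Proof of Theorem 2.1.* For a start-up stage take $f_j=F(\cdot,z^1)$. For the stage of a block take $f_j=F(\cdot,\hat z)$, where $\hat z$ is the node just before the block.

By (5), consecutive functions $f_j$ differ by at most $\rho/4$. So do $f_j$ and $F(\cdot,z^i)$ at every node of its block. Each returned vector is therefore a $(\delta+\rho/2)$-subgradient of $f_j$, and (4) holds.

In regimes (a) and (b), every output is $2\rho$-optimal for its function by Lemma 6.1. In regime (c), let $p_i$ be the queried points, $y^*$ a minimizer of $f_j$, and $a=\rho/K^2$. Summing the inequalities

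$$\|p_{i+1}-y^*\|^2\le\|p_i-y^*\|^2-2a\langle\xi_i,p_i-y^*\rangle+a^2K^2$$

shows that the mean of $\langle\xi_i,p_i-y^*\rangle$ is at most $D^2/(2ab)+aK^2/2\le\rho$. By (4) and convexity, the output is again $2\rho$-optimal.

At each node where $\bar y_j$ is reported, (5) gives $|F(\cdot,z^i)-f_j|\le\rho/2$. The error there is at most $2\rho+\rho=\varepsilon$.

It remains to count calls. In (b) and (c), both $b$ and the start-up length are at most $CQ(n,\lambda)$, and $\lambda\le n$. In (a), Lemma 6.3(iii) gives $b\le CQ(n,n)$. In this regime $\lambda\le\lambda^2/n$, so Lemma 6.3(i) bounds the start-up by $CQ(n,\lambda)$. The inequality $Q(n,3x)\le9Q(n,x)$ now gives the stated bounds. A $\gamma$-chain satisfies (5) if $L\gamma\le\varepsilon/(24b)$. □

*Proof of Lemma 4.2.* First run the procedure, for at most $T$ calls, on $g_s$ with the floor deleted. This run does not depend on $s_0$. We answer its queries while disclosing, for each $i$, an initial segment of $s_{i1},\dots,s_{iJ}$.

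Consider a query $v=(x,t,\theta)$. If $t\le0$, then by (7) the first active piece is a wall and the value is nonnegative. Nothing needs to be disclosed.

If $t>0$, put

$$U_{ij}=2^{-j}|x_i-c_{ij}t|+(\sigma_j-\sigma)t\ \ge\ \max\{\ell_{ij}(v),0\}.$$

The only signs on which $U_{ij}$ depends are $s_{i1},\dots,s_{i,j-1}$. Also $U_{i,j+1}<U_{ij}$, because $\frac12 8^{-j}+\sigma_{j+1}<\sigma_j$.

While undisclosed signs $s_{ij}$ remain, repeat the following. Among the first undisclosed pairs $(i,j)$ of the rows, select one with the largest $U_{ij}$, taking the least $i$ in a tie. Disclose $s_{ij}$, and *stop* if $\ell_{ij}(v)=U_{ij}$.

At a stop, every undisclosed piece is at most $\ell_{ij}(v)$, and those preceding $\ell_{ij}$ in the order are strictly smaller. The answer is then determined by the disclosed signs, and its value is nonnegative. If no stop occurs, all $kJ$ signs have been disclosed, and they also determine the answer.

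All queries and selections thus depend only on signs already disclosed. Each new sign is uniform given the past and causes a stop with probability at least $1/2$. So the expected number of disclosed signs is at most $2T$. The event $\mathcal A$ that all $kJ$ signs are disclosed has probability at most $2T/(kJ)$.

Outside $\mathcal A$ all returned values are nonnegative, so restoring the negative floor does not change the run. Both $\mathcal A$ and that run are independent of $s_0$. The probability of a correct guess is therefore at most

$$\Pr(\mathcal A)+\tfrac12(1-\Pr(\mathcal A))\le\tfrac12+\frac{T}{kJ}.\qquad\square$$

*Proof of Theorems 2.2(i) and 3.2.* Fix a deterministic algorithm with at most two calls per node. We use the normalization of Section 4, and put $R=I$ in Example 4.3. Let $y$ be the final report, or the $y$-component of the returned pair. We guess that $s_0$ is opposite in sign to the last coordinate of $Ry'$, with a fixed choice if that coordinate is zero.

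Suppose that at the last node

$$\varphi(z^N)\le-\tfrac58\sigma.\tag{14}$$

Then every point of $Y^\varepsilon(z^N)$, and every $\varepsilon$-optimal solution of (1), has value at most $-\frac9{16}\sigma$. At such a point $g_s(Ry')\le-\frac9{16}\sigma$, by the definition of $F$ in Example 4.3 and by (11) in Example 4.4. Since $D/10<\sqrt m/4$, (8) shows that success in either task makes the guess correct. It therefore suffices to find an instance that satisfies (14) and has a wrong guess.

We do this on a chain of $N_0\le Cn^2$ nodes. For $N>N_0$, replace $\tau$ by $L(z-(N-N_0)\gamma)_+$. The added nodes have $\tau=0$ and only lengthen the start-up.

Put $\Lambda=\min\{\kappa^2/n,\,n\}$, so that $Q^*=n\ln(1+\Lambda)$. We choose a large absolute constant $\Lambda_0$ first, and $C_0$ afterwards.

*Case 1: $\Lambda\le\Lambda_0$.* Here $Q^*\le C\min\{n,\kappa^2\}$. Use Example 4.3 with $J=8$ and the largest $m$ allowed by (9). For large $C_0$, (6) gives $m\ge3$, $k\ge cQ^*$ and $L\gamma\ge2/k$.

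End the chain at the first node with $\tau\ge2$. Then (14) holds and $N_0\le k+1$. The answers at $\tau=0$ do not depend on $s$. There are at most $2k=kJ/4$ other calls, and each can be simulated by one call to $g_s$. By Lemma 4.2 the guess is wrong for some $s$.

*Case 2: $\Lambda>\Lambda_0$.* Use Example 4.4. Let $m$ be the largest power of two not exceeding $n$. Let $J$ be the largest integer that satisfies (9) and $8^J\le m^{1/4}$. Then

$$8^{J+1}>\min\{\sqrt\Lambda/96,\ (\Lambda/2)^{1/4}\}.$$

For large $\Lambda_0$, it follows that $m$ is large, $J\ge1$ and $kJ\ge cQ^*$. For large $C_0$, (6) then gives

$$L\gamma\ge32\sigma/(kJ).$$

End the chain at the first node with $\tau\ge A+2\sigma$. Since $\sigma\ge\frac23m^{-1/4}$ and $J\le\ln m$, we have $N_0\le Cm^2$. Call a node *early* if $0<\tau\le A$, and *late* if $\tau>A$. There are at most $2\sigma/(L\gamma)+2\le kJ/8$ late nodes.

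Run the algorithm through the start-up and the early nodes, answering with the oracle of $f_0$. Let $W$ be the set of vectors $p'$ for the points $p$ queried at early nodes. Let $\mathcal E_0$ consist of $0$ and the vectors $e$ whose pieces were returned there. Both sets have at most $Cm^2$ elements, and they are fixed from now on.

Choose $s$ and $\Sigma$ independently and uniformly. We claim that, with probability greater than $3/4$,

$$g_s(Rw)\le\mu\|w\|/2\quad\forall w\in W,\qquad\qquad\mu\langle Re,v^*\rangle\le\sigma\quad\forall e\in\mathcal E_0.\tag{15}$$

For the first inequality, the negative floor can be ignored, and $w=0$ is trivial. Condition on $s$, and let $a$ be the gradient of one of the $k(J+2)$ linear pieces. Then

$$\langle a,Rw\rangle=\sum_l(H^{\mathsf T}a)_l\,\Sigma_{ll}\,w_l,\qquad|(H^{\mathsf T}a)_l|\le2/\sqrt m.$$

By Hoeffding's inequality, this sum exceeds $\mu\|w\|/2$ with probability at most $\exp(-m^{1/5}/32)$.

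For the second inequality, write

$$\langle Re,v^*\rangle=\sum_{i\le k}(Re)_i\,x_i^*+(Re)_{k+1}-\tfrac12s_0\sqrt m\,(Re)_m.$$

The $x_i^*$ are independent, centered and bounded by $1/3$. Given $\Sigma$, the first term therefore exceeds $m^{1/10}$ with probability at most $\exp(-m^{1/5})$. The second term is at most $1$. Given $s$, the third term is a sum of independent signs with coefficients $\pm e_l/2$, so it obeys the same bound as the first. Outside these events, for large $m$,

$$\mu\langle Re,v^*\rangle\le3m^{-3/10}\le\tfrac23m^{-1/4}\le\sigma.$$

The total probability of failure is at most $Cm^4\exp(-m^{1/5}/32)<1/4$. This proves the claim.

For each $(s,\Sigma)$, continue the fixed run through the late nodes, now answering with the oracle of (10). Given $\Sigma$, this continuation can be simulated by at most $kJ/4$ calls to $g_s$. By Lemma 4.2, the guess is wrong with probability at least $1/4$. Hence some pair $(s,\Sigma)$ satisfies (15) and has a wrong guess. Fix such a pair.

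We check that the run just described is the true run on (10). At $\tau=0$ the oracles agree. At an early query $p$, the first active piece of $f_0$ belongs to $\mathcal E_0$ and occurs unchanged in (10). The other pieces of $f_0$ are unchanged or lowered. By (15), the pieces coming from $g_s$ are at most $f_0(p)$, and they are later in the order. So the value and the gradient are those of $f_0$, as required.

Finally, consider the point $y=(R^{\mathsf T}v^*,0)\in Y$ at the last node. By (15), the pieces with $e\in\mathcal E_0$ are at most $\sigma-2\sigma=-\sigma$. Those with $e\notin\mathcal E_0$ are at most $\sqrt m-A\le-\sigma$. The remaining term equals $g_s(v^*)=-\frac58\sigma$. Thus (14) holds. □

*Proof of Theorem 2.2(ii).* The instances used above form a finite family $\mathcal F$, indexed by $s$ in Case 1 and by $(s,\Sigma,\mathcal E_0)$ in Case 2. Its size is bounded in terms of $n$ alone. All members have the same function and oracle at $\tau=0$. Every deterministic algorithm fails at node $N_0$ on at least one member.

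Build a long instance from $q$ periods. In each period $\tau$ rises from $0$ to $(N_0-1)L\gamma$ and returns to $0$, with slope $\pm L$. The member of $\mathcal F$ used in the period is drawn uniformly and independently. After the last period keep $\tau=0$. The resulting instance satisfies Assumption 1.1 with $\delta=0$.

Condition on the random seed of the algorithm and on the earlier periods. On the rising part of the next period the algorithm is deterministic, so it fails with probability at least $1/\#\mathcal F$. It therefore succeeds at all nodes with probability at most $(1-1/\#\mathcal F)^q$. For $q=\#\mathcal F$ this is less than $1/2$.

By averaging, some fixed choice of the members gives success probability less than $1/2$ over the seed. The construction needs at most $2N_0\,\#\mathcal F$ nodes, a number bounded in terms of $n$. □
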